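# Existence of Weak Saddle-Point Equilibria in Linear Quadratic Hybrid Games with Spontaneous Jumps and Matched Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask when a linear quadratic zero-sum hybrid game with a set-valued timer reset has any weak saddle-point equilibrium, linear or not. We consider stabilizing pure feedback equilibria with continuous value. Both players use the same actuators, the maximizer has the larger input weights, the jump matrix is invertible, and either flows are unactuated or jumps are fully actuated. For finitely many inter-jump times, under a reachability condition, an equilibrium exists if and only if the Riccati solution for some fixed period is largest, among these times, at that period and satisfies the usual bound by the maximizer's weight. The proof rests on a rigidity theorem: the associated minimax value function is either quadratic or has a kink in an actuated direction. For an interval of inter-jump times, we classify the quadratic value functions and show, again under reachability, that equilibria survive fine quantization of the timer only if the Riccati solution is monotone. For the interval with unactuated flows and cheap, fully actuated jumps, the sign of an explicit number decides, outside degenerate cases, between existence for large disturbance weights and nonexistence for all of them.

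## 1. Introduction

Hybrid games model contested control problems in which the state both flows and jumps. When the dynamics are set valued, one pair of strategies generates many solutions. Leudo, Ferrante, and Sanfelice [1] score the pair by the largest of their costs, and call a saddle point of this score a *weak saddle-point equilibrium*.

Their main application is a linear quadratic game with spontaneous jumps. When the players share actuators, as in an attack on the input channel, its dynamics in the framework of [2] are

$$
\mathcal H\ \left\{
\begin{array}{lll}
\dot x=A_Cx+B_C(u_{C1}+u_{C2}), & \dot h=-1, & h\in[0,\bar T],\\
x^+=A_Dx+B_D(u_{D1}+u_{D2}), & h^+\in\Theta, & h=0.
\end{array}\right. \tag{1.1}
$$

Here $x\in\mathbb R^n$, $h$ is the time left until the next jump, $\bar T>0$, and $\Theta\subset[0,\bar T]$ is a nonempty closed set of inter-jump times. Player $P_1$ chooses $(u_{C1},u_{D1})$ to minimize a quadratic cost, and player $P_2$ chooses $(u_{C2},u_{D2})$ to maximize it. The model in [1] has $\Theta=[0,\bar T]$ and timer $\tau=\bar T-h$. A finite $\Theta$ describes a digital clock or a bounded number of lost packets.

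In [1, Corollary 7.1], an equilibrium is obtained when a hybrid Riccati equation has a solution that is nondecreasing in $h$. The longest wait is then the worst one for every state. One might expect that this hypothesis only keeps the solution explicit, and that a nonlinear equilibrium takes over when it fails. We ask whether this is so.

For linear quadratic differential games, Riccati conditions are known to be necessary as well as sufficient [3]. Games with periodic jumps are solved in [4, 5]. The work in [6] gives necessary and sufficient conditions along a prescribed jump sequence, and timer-dependent Riccati conditions under dwell-time constraints. When the jump times are chosen adversarially, the worst-case cost need not be quadratic, so a necessity result must deal with nonquadratic values.

Such values can be irregular. For uncontrolled switched systems, [7] constructs worst-case costs that are nondifferentiable on a dense set, and [8] develops computable upper bounds in the controlled case. In a different model, [9] finds equilibria in which a jammer randomizes. To our knowledge, existence of equilibria for (1.1) has not been characterized.

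### 1.1. Contribution

All results concern the equilibria of Definition 3.1 and hold under Assumption 2.1.

- For finite $\Theta$ and under reachability, Theorem 5.2 shows that the minimax value function is quadratic as soon as it is differentiable in the actuated directions. Theorem 5.3 then reduces existence of an equilibrium to finitely many periodic Riccati equations. There are no nonlinear equilibria.
- For $\Theta=[0,\bar T]$, Proposition 6.1 shows that quadratic value functions come in exactly three types, one of which is that of [1]. Under reachability, Corollary 6.2 shows that only the two monotone types survive fine quantization of the timer.
- For $\Theta=[0,\bar T]$, unactuated flows, and cheap, fully actuated jumps, Theorem 6.3 decides existence for large disturbance weights outside degenerate cases. Nonlinear equilibria do occur here, and so does nonexistence.

Relative to [1], the conditions are necessary and cover nonlinear feedback laws, for a narrower class of input matrices. Relative to the examples in [7], Theorem 5.2 identifies exactly when kinks occur, for reachable controlled systems.

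Sections 2 and 3 set up the game, and Section 4 reduces it to a Bellman equation. Sections 5 and 6 treat finite sets and intervals. Section 7 gives examples, and Section 8 lists open cases.

### 1.2. Notation

We write $|x|_Q^2=x^\top Qx$, and use $\succeq$ and $\succ$ for the semidefinite order. Monotonicity of matrix functions refers to this order. The range of $B$ is $\operatorname{im}B$, and $\partial W$ is the subdifferential of a convex function $W$. The symbol $\star$ stands for $C$ or $D$.

## 2. Preliminaries

### 2.1. Data of the Game

The stage costs for flows and jumps are

$$
L_\star(x,u_{\star1},u_{\star2})=|x|^2_{Q_\star}+|u_{\star1}|^2_{R_{\star1}}-|u_{\star2}|^2_{R_{\star2}} .
$$

The sign of $R_{\star2}$ is opposite to that in [1]. The following is assumed throughout.

**Assumption 2.1 (Standing assumption).**

1) $Q_\star\succ0$ and $R_{\star2}\succ R_{\star1}\succ0$.
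2) $A_D$ is invertible and $B_D$ has full column rank.
3) Either $B_C=0$ or $B_D$ is square.

Let $A_h:=A_De^{A_Ch}$. The next assumption is imposed only where stated.

**Assumption 2.2 (Reachability).** There is $N\ge1$ such that, for all $h_0,\dots,h_{N-1}\in\Theta$, the recursion $\mathcal L_0=\{0\}$, $\mathcal L_{j+1}=A_{h_j}\mathcal L_j+\operatorname{im}B_D$ gives $\mathcal L_N=\mathbb R^n$.

It holds if $B_D$ is square, and also if $(A_D,B_D)$ is controllable and $\bar T$ is small.

### 2.2. Solutions and Strategies

Solutions are defined on hybrid time domains as in [1, 2], with locally square integrable flow inputs. Jumps occur exactly when $h=0$, so a complete solution has infinitely many jumps.

A *strategy* selects a player's input as a function of the state trajectory up to the current hybrid time. Thus the jump inputs are chosen simultaneously, before $h^+$ is revealed.

A *feedback law* $\kappa=(\kappa_1,\kappa_2)$ is a pair of strategies that depend only on the current state. Its flow part $\kappa_C=(\kappa_{C1},\kappa_{C2})$ is required to be continuous where $h>0$ and bounded by a constant times $1+|x|$. Its jump part $\kappa_D$ is arbitrary.

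## 3. Zero-Sum Games with Spontaneous Jumps

### 3.1. Equilibrium Solution Concept

A pair of strategies $\mu$ is *admissible* from $\xi=(x,h)$ if every maximal solution it generates from $\xi$ is complete and has $x\to0$. The cost of such a solution is the upper limit, as $j\to\infty$, of the stage costs accumulated through the $j$-th jump. The supremum of these costs is denoted $\hat{\mathcal J}(\xi,\mu)$.

**Definition 3.1 (Weak saddle-point equilibrium).** A feedback law $\kappa$ is a *weak saddle-point equilibrium*, or simply an equilibrium, if it is admissible from every $\xi$, its value $V:=\hat{\mathcal J}(\cdot,\kappa)$ is finite and continuous with $V(0,\cdot)=0$, and

$$
\hat{\mathcal J}(\xi,(\kappa_1,\mu_2))\le V(\xi)\le\hat{\mathcal J}(\xi,(\mu_1,\kappa_2))
$$

for every $\xi$ and all strategies $\mu_1,\mu_2$ for which the respective pair is admissible from $\xi$.

This uses the worst-case cost of strategies from [1, Section 3.2], rather than that of fixed input signals. Convergence to the origin replaces the terminal condition used there.

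### 3.2. Problem Statement

*Problem $(\diamond)$:* Given the data of (1.1) and the stage costs, decide whether an equilibrium exists.

## 4. Cost Evaluation

### 4.1. A Reduced Bellman Equation

Let $R_\star:=(R_{\star1}^{-1}-R_{\star2}^{-1})^{-1}\succ0$, the combination familiar from game Riccati equations [10]. For all $u_1,u_2$,

$$
|u_1|^2_{R_{\star1}}-|u_2|^2_{R_{\star2}}\le|u_1+u_2|^2_{R_\star}. \tag{4.1}
$$

Indeed, for a fixed sum $v=u_1+u_2$, the left side is strictly concave in $u_2$. It is stationary when $R_{\star1}u_1+R_{\star2}u_2=0$, that is, at

$$
(u_1,u_2)=(R_{\star1}^{-1}R_\star v,\,-R_{\star2}^{-1}R_\star v). \tag{4.2}
$$

We call this pair *balanced*. Equality holds in (4.1) exactly for balanced pairs.

For continuous $f\ge0$, define

$$
\begin{aligned}
\mathcal Df(x)&:=\min_v\big\{|x|^2_{Q_D}+|v|^2_{R_D}+f(A_Dx+B_Dv)\big\},\\
\mathcal T_hf(y)&:=\inf_{v\in L^2}\Big\{\int_0^h\big(|x|^2_{Q_C}+|v|^2_{R_C}\big)\,dt+\mathcal Df(x(h))\Big\},
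\end{aligned}
$$

where $\dot x=A_Cx+B_Cv$ and $x(0)=y$. By Assumption 2.1, the state after the jump is $A_hy+B_Da$ for a unique $a$. Minimizing first over the inputs that produce a given $a$ yields

$$
\mathcal T_hf(y)=\min_a\{c_h(y,a)+f(A_hy+B_Da)\},\qquad c_h(y,a)\ge\varepsilon(|y|^2+|a|^2). \tag{4.3}
$$

Here $c_h$ is a quadratic form and $\varepsilon>0$ is independent of $h\in[0,\bar T]$. The lower bound holds because the cost is coercive in the two inputs and $x(h)$, and $(y,a)$ is a uniformly bounded linear function of these.

If $f=|\cdot|_S^2$ with $S\succeq0$, then $\mathcal T_hf=|\cdot|^2_{P_S(h)}$, where, with $M:=B_CR_C^{-1}B_C^\top$,

$$
\begin{aligned}
P_S(0)&=Q_D+A_D^\top\big(S-SB_D(R_D+B_D^\top SB_D)^{-1}B_D^\top S\big)A_D,\\
\dot P_S&=\mathcal R(P_S),\qquad \mathcal R(P):=Q_C+A_C^\top P+PA_C-PMP.
\end{aligned} \tag{4.4}
$$

With $S=P_S(\bar T)$, this is the hybrid Riccati equation of [1]. The minimizing inputs are

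$$
v_C=-R_C^{-1}B_C^\top P_S(h)x,\qquad v_D=-(R_D+B_D^\top SB_D)^{-1}B_D^\top SA_Dx.
$$

We denote by $\kappa^S$ the linear feedback law obtained by splitting them as in (4.2).

**Definition 4.1 (Bellman function).** A *Bellman function* is a continuous $W\ge0$ with $W(0)=0$ and $W=\mathcal TW:=\sup_{h\in\Theta}\mathcal T_hW$.

**Lemma 4.2 (Uniqueness and convexity).** *A Bellman function exists if and only if the iterates $\mathcal T^k0$ are pointwise bounded, and it is then their limit. In particular, it is unique, convex, and homogeneous of degree two.*

The proof is a standard value iteration argument, given in the Appendix.

### 4.2. Necessary and Sufficient Conditions on the Bellman Function

**Proposition 4.3 (Necessity).** *Let $\kappa$ be an equilibrium with value $V$. Then $W:=\max_{h\in\Theta}V(\cdot,h)$ is the Bellman function, $V(\cdot,h)=\mathcal T_hW$ for all $h\in[0,\bar T]$, and*

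$$
W(y+B_Dd)\le W(y)+p^\top B_Dd+|d|^2_{R_{D2}}\qquad\forall y,\ \forall d,\ \forall p\in\partial W(y). \tag{4.5}
$$

*If $W=|\cdot|_S^2$, then $\kappa$ agrees with $\kappa^S$ at jumps and wherever $h>0$.*

*Proof.* We use deviations that last for one jump or one flow interval and then return to $\kappa$. Those used below are admissible because $\kappa$ is.

*Jumps.* Fix $x$ and let $(u_1,u_2)=\kappa_D(x)$. Deviating at the first jump shows that $(u_1,u_2)$ is a saddle point, with value $V(x,0)$, of

$$
\Phi(u_1',u_2'):=L_D(x,u_1',u_2')+W(A_Dx+B_D(u_1'+u_2')).
$$

Let $\Psi(v):=|x|^2_{Q_D}+|v|^2_{R_D}+W(A_Dx+B_Dv)$. Set $\bar u_2:=-R_{D2}^{-1}R_{D1}u_1$ and $\bar v:=u_1+\bar u_2$. By (4.1), for every $v$,

$$
\Psi(\bar v)=\Phi(u_1,\bar u_2)\le V(x,0)\le\Phi(v-u_2,u_2)\le\Psi(v). \tag{4.6}
$$

Hence $V(x,0)=\min\Psi=\Psi(\bar v)$. Equality at $v=\bar v$ shows that $(\bar v-u_2,u_2)$ is balanced, so $u_2=\bar u_2$. Thus $\kappa_D(x)$ is the balanced splitting of a minimizer of $\Psi$.

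*Flows.* Fix $(y,h)$ with $h>0$, and now let

$$
\Psi(v):=\int_0^h\big(|x|^2_{Q_C}+|v|^2_{R_C}\big)\,dt+V(x(h),0).
$$

If $P_1$ plays $v(t)-\kappa_{C2}$ until the first jump, (4.1) gives $V(y,h)\le\Psi(v)$. If instead $P_2$ plays $-R_{C2}^{-1}R_{C1}\kappa_{C1}$, continuity and linear growth ensure that solutions exist and extend to $[0,h]$. Let $\bar x$ be one, with total input $\bar v$. Then $\Psi(\bar v)\le V(y,h)$.

As in (4.6), $V(y,h)=\min\Psi$, and along $\bar x$ the pair $\kappa_C$ is balanced with sum $\bar v$ almost everywhere. So $\bar x$ is an optimal arc generated by $\kappa$.

Concatenating such arcs and jumps gives a solution under $\kappa$ with nonnegative stage costs. Therefore $V\ge0$, $V(\cdot,h)=\mathcal T_hW$, and $W$ is the Bellman function. If $W$ is quadratic, uniqueness of the minimizers and continuity of $\kappa_C$ give $\kappa=\kappa^S$.

*The bound (4.5).* Given $y$ and $p\in\partial W(y)$, set

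$$
v=-\tfrac12R_D^{-1}B_D^\top p,\qquad x=A_D^{-1}(y-B_Dv).
$$

By convexity, $v$ is the unique minimizer in $\mathcal DW(x)$. So $\kappa$ sends $x$ to $y$, and $u_2=\frac12R_{D2}^{-1}B_D^\top p$. The inequality $\Phi(u_1,u_2+d)\le\Phi(u_1,u_2)$ is (4.5). ∎

**Proposition 4.4 (Sufficiency).** *Suppose the Bellman function $W$ exists and satisfies (4.5). If $B_C=0$ or $W$ is quadratic, then an equilibrium exists.*

*Proof.* Let $V(\cdot,h):=\mathcal T_hW$. In both cases $V$ is continuous, and $V(x,h)\ge\varepsilon|x|^2$.

Let $\kappa_D(x)=(u_1,u_2)$ be the balanced splitting of the minimizer $v$ in $\mathcal DW(x)$. There is $p\in\partial W(A_Dx+B_Dv)$ with $2R_Dv+B_D^\top p=0$. Thus $2R_{D1}u_1=-B_D^\top p=-2R_{D2}u_2$. By convexity, $u_1$ minimizes $\Phi(\cdot,u_2)$. By (4.5), $u_2$ maximizes $\Phi(u_1,\cdot)$. The saddle value is $V(x,0)$.

Take $\kappa_C=0$ if $B_C=0$, and $\kappa_C=\kappa_C^S$ if $W=|\cdot|^2_S$. Along flows,

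$$
\tfrac{d}{dt}V+L_C=|u_{C1}-\kappa_{C1}|^2_{R_{C1}}-|u_{C2}-\kappa_{C2}|^2_{R_{C2}}.
$$

Consequently, when $P_1$ plays $\kappa_1$, the accumulated cost plus $V$ is nonincreasing along every solution. When $P_2$ plays $\kappa_2$, it is nondecreasing along solutions in which each $h^+$ maximizes $V(x^+,\cdot)$ over $\Theta$. These are the solutions of the maximal system of [1]. For an admissible pair, a complete one can be built jump by jump.

Under $\kappa$, the inputs are balanced. So $V$ is nonincreasing and drops by at least $|x|^2_{Q_D}$ at each jump, which gives admissibility. Since $V\to0$ along solutions of admissible pairs, passing to the limit gives $\hat{\mathcal J}(\cdot,\kappa)=V$ and both inequalities of Definition 3.1. ∎

For $W=|\cdot|_S^2$, condition (4.5) reads

$$
B_D^\top SB_D\preceq R_{D2}. \tag{4.7}
$$

In general, (4.5) and convexity force $d\mapsto W(y+B_Dd)$ to be differentiable, however large $R_{D2}$ is.

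## 5. Equilibria for Finitely Many Inter-Jump Times

### 5.1. Rigidity of the Bellman Function

Let $W$ be the Bellman function. For a word $\omega=(h_0,\dots,h_{k-1})\in\Theta^k$, put

$$
W_\omega:=\mathcal T_{h_0}\cdots\mathcal T_{h_{k-1}}W,\qquad q_\omega:=\mathcal T_{h_0}\cdots\mathcal T_{h_{k-1}}0 .
$$

Then $W_\omega$ is convex, $q_\omega$ is a quadratic form, and

$$
q_\omega\le W_\omega\le\mathcal T_{h_0}W\le W. \tag{5.1}
$$

The next lemma, proved in the Appendix, says that $W_\omega$ has nearly constant curvature when $\omega$ is long.

**Lemma 5.1 (Second differences).** *Let $\Theta$ be finite and let Assumption 2.2 hold. There are $\eta_k\to0$ such that, for all $k\ge N$, $\omega\in\Theta^k$, and $y,z\in\mathbb R^n$,*

$$
2q_\omega(z)\le W_\omega(y+z)+W_\omega(y-z)-2W_\omega(y)\le2q_\omega(z)+2\eta_k|z|^2. \tag{5.2}
$$

**Theorem 5.2 (Rigidity).** *Let $\Theta$ be finite, let Assumption 2.2 hold, and suppose the Bellman function $W$ exists. If $d\mapsto W(y+B_Dd)$ is differentiable for every $y$, then $W$ is a quadratic form and $W=\mathcal T_{h^*}W$ for some $h^*\in\Theta$.*

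*Proof.* We establish four claims in turn.

a) $W=\max_{\omega\in\Theta^k}W_\omega$ for every $k\ge1$.

b) $W$ is a polynomial of degree at most two on every line with direction in $\operatorname{im}B_D$.

c) $W(y+B_Da)-W(y)$ is a quadratic form in $(y,a)$, and each $\mathcal T_hW-W\circ A_h$ is a quadratic form.

d) If $W$ is quadratic on a subspace $\mathcal L$, then there is $h\in\Theta$ such that $W=\mathcal T_hW$ on $\mathcal L$ and $W$ is quadratic on $A_h\mathcal L+\operatorname{im}B_D$.

*Claim a.* The case $k=1$ is the Bellman equation. Assume the claim for $k$, and fix $y$ and $h$. Let $a^*$ minimize $c_h(y,a)+W(A_hy+B_Da)$. This function of $a$ is differentiable, with zero gradient at $a^*$.

Choose $\omega\in\Theta^k$ with $W_\omega=W$ at $A_hy+B_Da^*$. The convex function $c_h(y,a)+W_\omega(A_hy+B_Da)$ touches the previous one from below at $a^*$. Each of its subgradients there is a subgradient of the previous function, hence zero. So $a^*$ also minimizes it, and $\mathcal T_hW(y)=\mathcal T_hW_\omega(y)$. Maximizing over $h$ and using (5.1) gives the claim for $k+1$.

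*Claim b.* Fix $y$ and a unit vector $b\in\operatorname{im}B_D$. Let $\phi(s):=W(y+sb)$ and $\phi_\omega(s):=W_\omega(y+sb)$ for $\omega\in\Theta^k$, $k\ge N$. By (5.2), $\phi_\omega$ has a Lipschitz derivative, and

$$
2q_\omega(b)\le\phi_\omega''\le2q_\omega(b)+2\eta_k\quad\text{almost everywhere.}
$$

By Claim a, the finitely many closed sets $E_\omega:=\{\phi=\phi_\omega\}$, $\omega\in\Theta^k$, cover $\mathbb R$. Since $\phi\ge\phi_\omega$ and both are differentiable, $\phi'=\phi_\omega'$ on $E_\omega$.

Every $t$ sufficiently close to a given $s$ shares some $E_\omega$ with $s$. Thus $|\phi'(t)-\phi'(s)|\le K_0|t-s|$ for such $t$, with $K_0$ independent of $s$. It follows that $\phi'$ is Lipschitz.

For almost every $s$, the function $\phi'$ and all the countably many $\phi_\omega'$ are differentiable at $s$. Fix such an $s$. For each $k\ge N$, the point $s$ is a limit point of some $E_\omega$ with $\omega\in\Theta^k$. Then $\phi$ and $\phi_\omega$ have the same value and the same first two derivatives at $s$. Therefore, for all $r$,

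$$
\begin{aligned}
\phi(s+r)\ge\phi_\omega(s+r)&\ge\phi(s)+\phi'(s)r+q_\omega(b)r^2\\
&\ge\phi(s)+\phi'(s)r+\big(\tfrac12\phi''(s)-\eta_k\big)r^2 .
\end{aligned}
$$

Letting $k\to\infty$, we obtain

$$
\phi(s+r)\ge\phi(s)+\phi'(s)r+\tfrac12\phi''(s)r^2\qquad\text{for almost all }s\text{ and all }r. \tag{5.3}
$$

Because $\phi'$ is Lipschitz, $\phi''$ is its distributional derivative. Convolving (5.3) in $s$ with a nonnegative mollifier shows that each mollification $\psi$ of $\phi$ satisfies (5.3) everywhere. Taylor's formula gives $\psi'''(s)r^3/6+O(r^4)\ge0$ for both signs of $r$, so $\psi'''=0$. Thus $\phi$ is a limit of polynomials of degree at most two, and is itself one.

*Claim c.* By Claim b and homogeneity, for $b\in\operatorname{im}B_D$,

$$
W(y+sb)=W(y)+s\,\ell(y,b)+s^2W(b),
$$

where the directional derivative $\ell(y,b)$ is linear in $b$. The function $W+s\,\ell(\cdot,b)$ is convex for every $s$. Dividing by $|s|$ and letting $s\to\pm\infty$ shows that $\ell(\cdot,b)$ is affine. As $\ell(0,b)=0$, the map $\ell$ is bilinear. Homogeneity also gives $W(b)=\frac12\ell(b,b)$. This proves the first statement.

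By (4.3), $\mathcal T_hW(y)-W(A_hy)$ is then the minimum over $a$ of a quadratic form in $(y,a)$ that is positive definite in $a$. This proves the second.

*Claim d.* For each $k\ge N$, the closed sets $\{W=W_\omega\}\cap\mathcal L$, $\omega\in\Theta^k$, cover $\mathcal L$. One of them has an interior point $y$ relative to $\mathcal L$. For small $z\in\mathcal L$, the middle term of (5.2) then equals $2W(z)$. By homogeneity and (5.1),

$$
W(z)\le q_\omega(z)+\eta_k|z|^2\le\mathcal T_{h_0}W(z)+\eta_k|z|^2\qquad\forall z\in\mathcal L .
$$

Some first letter $h_0=h$ occurs for infinitely many $k$, so $W=\mathcal T_hW$ on $\mathcal L$. By Claim c, $W(A_hy+B_Da)$ is a quadratic form in $y\in\mathcal L$ and $a$. Composing with a linear right inverse of $(y,a)\mapsto A_hy+B_Da$ proves the claim.

Finally, apply Claim d $N$ times, starting from $\{0\}$. By Assumption 2.2, $W$ is quadratic on $\mathbb R^n$. One more application, with $\mathcal L=\mathbb R^n$, gives $h^*$. ∎

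The proof uses only the form (4.3) and reachability. It therefore applies to any minimax switched regulator with finitely many modes $(A_h,c_h)$ of that form that satisfies Assumption 2.2.

### 5.2. Solution to Problem $(\diamond)$

**Theorem 5.3 (Existence for finitely many inter-jump times).** *Let $\Theta$ be finite and let Assumptions 2.1 and 2.2 hold. An equilibrium exists if and only if there are $h^*\in\Theta$ and $S\succ0$ such that*

$$
P_S(h^*)=S,\qquad P_S(h)\preceq S\quad\forall h\in\Theta,\qquad B_D^\top SB_D\preceq R_{D2}. \tag{5.4}
$$

*In that case, every equilibrium has value $V(x,h)=|x|^2_{P_S(h)}$ and agrees with $\kappa^S$ at jumps and wherever $h>0$.*

*Proof.* If an equilibrium exists, Proposition 4.3 gives a Bellman function satisfying (4.5). It is therefore differentiable along $\operatorname{im}B_D$. By Theorem 5.2, $W=|\cdot|^2_S=\mathcal T_{h^*}W$, and $S\succ0$ by (4.3). The Bellman equation and (4.7) give the rest of (5.4). Proposition 4.3 identifies $V$ and $\kappa$.

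Conversely, (5.4) makes $|\cdot|_S^2$ a Bellman function satisfying (4.5), and Proposition 4.4 applies. ∎

**Remark 5.4 (A finite test).** The first condition in (5.4) is the Riccati equation for jumps of period $h^*$. It has exactly one positive definite solution, by Lemma 4.2 for $\Theta=\{h^*\}$ and controllability of $(A_{h^*},B_D)$. So one solves one periodic equation for each element of $\Theta$ and checks the two remaining conditions.

## 6. Equilibria for an Interval of Inter-Jump Times

### 6.1. Quadratic Values and Quantized Timers

By Propositions 4.3 and 4.4, an equilibrium with quadratic $W$ exists if and only if some $|\cdot|^2_S$ is the Bellman function and (4.7) holds.

**Proposition 6.1 (Quadratic Bellman functions).** *Let $\Theta=[0,\bar T]$ and $S\succ0$. Then $|\cdot|_S^2$ is the Bellman function if and only if one of the following holds.*

1) *$P_S$ is nondecreasing and $P_S(\bar T)=S$.*
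2) *$P_S$ is nonincreasing and $P_S(0)=S$.*
3) *$\mathcal R(S)=0$, $S-P_S(0)=cc^\top$ for a vector $c\ne0$, and for each $y$ the function $h\mapsto c^\top e^{(A_C-MS)h}y$ has a zero in $[0,\bar T]$.*

*Proof.* Let $\Delta:=S-P_S$ and $\tilde A:=A_C-MS$. The Bellman equation says that all $\Delta(h)$ are positive semidefinite and that their kernels cover $\mathbb R^n$. Items 1 and 2 clearly imply this. From (4.4),

$$
\begin{aligned}
\dot\Delta&=-\mathcal R(S)+\tilde A^\top\Delta+\Delta\tilde A+\Delta M\Delta,\\
\ddot P_S&=(A_C-MP_S)^\top\dot P_S+\dot P_S(A_C-MP_S).
\end{aligned}
$$

The second equation shows that all $\dot P_S(h)$ are congruent.

Assume the Bellman equation, and suppose first that $\Delta(h^*)=0$ for some $h^*$. If $h^*>0$, then $\dot P_S(h^*)\succeq0$. So $P_S$ is nondecreasing, and $S\preceq P_S(\bar T)\preceq S$ gives item 1. If $h^*=0$, then $\dot P_S(0)\preceq0$, which gives item 2.

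Suppose instead that no $\Delta(h)$ vanishes. Each $y$ outside the proper subspaces $\ker\Delta(0)$ and $\ker\Delta(\bar T)$ lies in $\ker\Delta(h)$ for some interior $h$. That $h$ minimizes $y^\top\Delta(\cdot)y$, so $0=y^\top\dot\Delta(h)y=-y^\top\mathcal R(S)y$. By density, $\mathcal R(S)=0$.

When $\mathcal R(S)=0$, the matrix $Z:=e^{-\tilde A^\top h}\Delta e^{-\tilde Ah}$ solves $\dot Z=Z\tilde MZ$, where $\tilde M:=e^{\tilde Ah}Me^{\tilde A^\top h}$. Writing this as $\dot Z=(\frac12\tilde MZ)^\top Z+Z(\frac12\tilde MZ)$ shows that $Z(h)$ is congruent to $Z(0)$. Since $Zy$ solves a linear equation, $\ker Z(h)$ is constant. Hence $\Delta(h)$ is congruent to $\Delta(0)$, and

$$
\ker\Delta(h)=e^{-\tilde Ah}\ker\Delta(0).
$$

A smooth image of $[0,\bar T]\times\ker\Delta(0)$ covers $\mathbb R^n$ only if $\dim\ker\Delta(0)\ge n-1$. This gives item 3. The same two facts show that item 3 implies the Bellman equation. ∎

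Item 1 is the case of [1, Corollary 7.1]. In item 2, immediate jumps are a worst case. In item 3, a worst-case jump occurs when the state reaches the hyperplane $c^\top x=0$.

**Corollary 6.2 (Quantized timers).** *Suppose Assumption 2.2 holds for $[0,\bar T]$. Exactly one of the following is true.*

1) *Some $S\succ0$ satisfies (4.7) and item 1 or 2 of Proposition 6.1. In this case, $\kappa^S$ is an equilibrium for every closed $\Theta$ containing $0$ and $\bar T$.*
2) *There is $\delta>0$ such that no equilibrium exists for any finite $\Theta$ that is $\delta$-dense in $[0,\bar T]$.*

*Proof.* The conclusion of item 1 follows from Proposition 4.4, and it excludes item 2.

If item 2 fails, Theorem 5.3 gives $(h_k,S_k)$ satisfying (5.4) for finite $1/k$-dense sets. Since $|\cdot|^2_{S_k}$ is fixed by $\mathcal T_{h_k}^N$, it is at most the cost of steering to the origin in $N$ periods with zero flow input. That cost is uniformly bounded on the unit sphere, by Assumption 2.2 and compactness of $[0,\bar T]$. Also, $S_k\succeq\varepsilon I$.

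A limit point $(h^*,S)$ therefore satisfies (5.4) for $\Theta=[0,\bar T]$. The case $\Delta(h^*)=0$ of the preceding proof gives item 1. ∎

### 6.2. Nonlinear Equilibria and Nonexistence

We now decide existence for the interval itself when jump inputs are cheap. Define

$$
\Gamma:=Q_C+A_C^\top Q_D+Q_DA_C,\qquad \beta:=\sup\{x^\top\Gamma A_Cx:\ |x|=1,\ x^\top\Gamma x=0\},
$$

with $\beta=-\infty$ if $\Gamma$ is definite. Note that $R_D\preceq2R_{D1}$ whenever $R_{D2}\succeq2R_{D1}$.

**Theorem 6.3 (Cheap jump inputs).** *Let $\Theta=[0,\bar T]$, $B_C=0$, and $B_D=I$, and let $\Gamma$ be nonsingular. If $n=2$ and $A_C$ is Hurwitz, suppose also that $X-Q_D$ is nonsingular, where $A_C^\top X+XA_C+Q_C=0$. There exist $\rho,\gamma_0>0$, depending only on $A_C,A_D,Q_C,Q_D,\bar T$, such that the following hold whenever $\|R_D\|\le\rho$.*

1) *If $\beta<0$ and $R_{D2}\succeq\gamma_0^2I$, an equilibrium exists. It is linear in $x$ if and only if $\Gamma$ is definite.*
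2) *If $\beta>0$, no equilibrium exists, however large $R_{D2}$ is.*

*Proof.* Write $A=A_C$. The input $v=-A_Dx$ bounds the iterates in Lemma 4.2, so the Bellman function $W$ exists. Let $U:=\mathcal DW$.

The function $U(x)-|x|^2_{Q_D}=\min_y\{|y-A_Dx|^2_{R_D}+W(y)\}$ is convex, and it becomes concave after subtracting $|A_Dx|^2_{R_D}$. Thus

$$
\nabla U(x)-2Q_Dx\ \text{ vanishes at }0\text{ and has Lipschitz constant }2\|A_D\|^2\|R_D\|. \tag{6.1}
$$

For all real $h$, define

$$
V(y,h):=U(e^{Ah}y)+\int_0^h|e^{At}y|^2_{Q_C}\,dt .
$$

Then $W=\max_{h\in[0,\bar T]}V(\cdot,h)$. Moreover, $\partial_hV(y,h)=g(e^{Ah}y)$, where

$$
g(x):=x^\top\Gamma x+(\nabla U(x)-2Q_Dx)^\top Ax .
$$

*Item 1.* Finsler's lemma [11] states that a quadratic form that is negative on the nonzero zeros of another becomes negative definite after subtracting a suitable real multiple of it. So $\beta<0$ gives $\lambda\in\mathbb R$ with

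$$
A^\top\Gamma+\Gamma A\prec\lambda\Gamma. \tag{6.2}
$$

Let $\Xi(y,h):=e^{-\lambda h}g(e^{Ah}y)$. By (6.1) and (6.2), for small $\rho$ there are $\nu,K>0$, independent of $R_D$, such that for $|y'|\le|y|$ and $h,h'\in[0,\bar T]$,

$$
\begin{gathered}
\partial_h\Xi(y,h)\le-\nu|y|^2\ \text{ for almost all }h,\qquad|\Xi(y,h)-\Xi(y',h)|\le K|y||y-y'|,\\
|\nabla_yV(y,h)-\nabla_yV(y',h')|\le K\big(|y-y'|+|y||h-h'|\big).
\end{gathered}
$$

For $y\ne0$, the function $V(y,\cdot)$ therefore has a unique maximizer $h$ in $[0,\bar T]$. By Danskin's theorem [12], $W$ is differentiable at $y$ with $\nabla W(y)=\nabla_yV(y,h)$. Also $\nabla W(0)=0$.

Let $h'$ be a maximizer for $y'$. The first-order conditions give $\Xi(y,h)(h'-h)\le0\le\Xi(y',h')(h'-h)$. Hence

$$
\begin{aligned}
\nu|y|^2|h-h'|^2&\le\big(\Xi(y,h)-\Xi(y,h')\big)(h'-h)\\
&\le\big(\Xi(y',h')-\Xi(y,h')\big)(h'-h)\le K|y||y-y'||h-h'|.
\end{aligned}
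$$

So $\nabla W$ has Lipschitz constant $2\gamma_0^2:=K(1+K/\nu)$. If $R_{D2}\succeq\gamma_0^2I$, then (4.5) holds, and Proposition 4.4 gives an equilibrium.

If $\Gamma$ is definite, then $g$ has its sign for small $\rho$. Thus $W=\mathcal T_{h^*}W$ with $h^*\in\{0,\bar T\}$. By Lemma 4.2 for $\{h^*\}$, $W$ is a limit of quadratic forms. It is therefore quadratic, and the equilibrium is linear.

If $\Gamma$ is indefinite, then $g$ takes both signs for small $\rho$, and $W=U$ on the nonempty open set $\{g<0\}$. Suppose the minimizer $v(x)$ in $\mathcal DW(x)$ were linear. The map $x\mapsto y=A_Dx+v(x)$ is onto, by the proof of (4.5), and $\nabla W(y)=-2R_Dv(x)$. So $W=|\cdot|^2_S$ for some $S$, and Proposition 6.1 applies. Its items 1 and 2 fail because $g(x)=x^\top\dot P_S(0)x$ changes sign. Its item 3 fails because $W-U$ vanishes on an open set. This is a contradiction.

*Item 2.* Suppose no $\rho$ works. By Proposition 4.3, there is a sequence of weights with $R_D\to0$ whose Bellman functions $W_k$ are differentiable. By (6.1), the corresponding $V_k$ and their gradients in $y$ converge locally uniformly to $y^\top(Q_D+\Lambda(h))y$ and its gradient, where

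$$
\Lambda(h):=\int_0^he^{A^\top t}\Gamma e^{At}dt=e^{A^\top h}Q_De^{Ah}-Q_D+\int_0^he^{A^\top t}Q_Ce^{At}dt. \tag{6.3}
$$

The set $\mathcal V:=\{x:x^\top\Gamma x=0,\ x^\top\Gamma Ax>0\}$ is a nonempty smooth hypersurface transverse to the flow of $A$. Fix $x\in\mathcal V$. Then $f(t):=x^\top\Lambda(t)x$ has a strict local minimum at $0$.

The difference $\max_{[s,0]}V_k(x,\cdot)-\max_{[0,s+\bar T]}V_k(x,\cdot)$ is nonnegative at $s=-\bar T$ and nonpositive at $s=0$. It vanishes at some $s_k$. So $V_k(x,\cdot)$ has maximizers $t_k^-\le0\le t_k^+$ over $[s_k,s_k+\bar T]$. We have the identity

$$
V_k(x,s+h)=V_k(e^{As}x,h)+\int_0^s|e^{At}x|^2_{Q_C}\,dt .
$$

It shows that both functions $V_k(\cdot,t_k^\pm-s_k)$ touch $W_k$ from below at $e^{As_k}x$. Their gradients agree there, since $W_k$ is differentiable. The same identity then gives $\nabla_yV_k(x,t_k^-)=\nabla_yV_k(x,t_k^+)$.

Pass to a subsequence along which $s_k$ and $t_k^\pm$ converge. The limits $t^\pm$ maximize $f$ over an interval of length $\bar T$ containing $0$. The point $0$ is not a maximizer, so $t^-<0<t^+$. With $\delta:=t^+-t^-\in(0,\bar T]$ and $z:=e^{At^-}x$, equality of the gradients becomes $\Lambda(\delta)z=0$. It follows that

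$$
f'(t^+)-f'(t^-)=z^\top\big(A^\top\Lambda(\delta)+\Lambda(\delta)A\big)z=0 .
$$

Since $f'(t^-)\le0\le f'(t^+)$, both derivatives vanish. Thus every orbit through $\mathcal V$ contains a point $z\neq0$ with

$$
z^\top\Gamma z=0,\qquad\Lambda(\delta)z=0\ \text{ for some }\delta\in(0,\bar T]. \tag{6.4}
$$

Suppose $n\ge3$. The analytic function $\det\Lambda(\delta)\sim\delta^n\det\Gamma$ has finitely many zeros in $(0,\bar T]$. At each of them $\Lambda(\delta)\ne0$. Otherwise, (6.3) would be a discrete Lyapunov equation forcing $A$ to be Hurwitz and $Q_D$ to solve $A^\top Q_D+Q_DA+Q_C=0$, that is, $\Gamma=0$.

So the points in (6.4) lie in finitely many hyperplanes. A nonsingular quadratic form in dimension $n\ge3$ does not vanish on a hyperplane. Hence these points form a null set within each hyperplane $H$. The smooth map $(t,z)\mapsto e^{At}z$ sends null subsets of $\mathbb R\times H$ to null subsets of $\mathbb R^n$. But the orbits through $\mathcal V$ fill a set with nonempty interior, a contradiction.

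Suppose $n=2$. Write $y^\top\Gamma y=\ell_1(y)\ell_2(y)$ with independent linear forms, so that $f'(t)=\ell_1(e^{At}x)\ell_2(e^{At}x)$. Neither factor vanishes identically, since $x$ and $Ax$ are independent. If $A$ has real eigenvalues, each factor has at most one zero. This contradicts $f'(t^-)=f'(0)=f'(t^+)=0$.

If $A$ has eigenvalues $\alpha\pm i\vartheta$ with $\vartheta>0$, the zeros of $f'$ are simple and alternate between minima and maxima of $f$. Consecutive maxima are $\pi/\vartheta$ apart. Neither of $t^\pm$ is a strict local minimum, so $e^{A\delta}=\pm e^{\alpha\delta}I$. By (6.3), $\Lambda(\delta)\succ0$ if $\alpha\ge0$, and $\Lambda(\delta)=(1-e^{2\alpha\delta})(X-Q_D)$ if $\alpha<0$. Both cases contradict (6.4). Since $\beta>0$ requires $n\ge2$, the proof is complete. ∎

**Remark 6.4 (Flows that allow nonlinear equilibria).** For indefinite $\Gamma$, (6.2) is the dominance inequality of Forni and Sepulchre [13]. By the inertia theorem [14], $A_C$ then has eigenvalues on both sides of the line $\operatorname{Re}s=\lambda/2$. If $w$ is an eigenvector for a rightmost eigenvalue $s$, then (6.2) gives

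$$
0>w^*\Gamma w=w^*Q_Cw+2\operatorname{Re}(s)\,w^*Q_Dw .
$$

So the nonlinear equilibria of Theorem 6.3 require a Hurwitz $A_C$ with at least two different decay rates.

## 7. Applications and Examples

In all three examples, $n=2$, $B_C=0$, $A_D=B_D=I$, $R_{D1}=rI$, and $R_{D2}=\gamma^2I$ with $\gamma^2>r>0$. Write $R_D=\bar rI$.

**Example 7.1 (No equilibrium for any disturbance weight).** Let $A_C=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, $Q_C=I$, $Q_D=\operatorname{diag}(3,1)$, and $\Theta=\{\pi/2,\pi\}$. Then

$$
P_S(h)=hI+e^{A_C^\top h}P_S(0)e^{A_Ch}.
$$

Comparing traces rules out $h^*=\pi/2$ in (5.4). For $h^*=\pi$, value iteration shows that $P_S(0)=\operatorname{diag}(p_1,p_2)$, where

$$
p_1=3+\chi(\pi+p_1),\qquad p_2=1+\chi(\pi+p_2),\qquad\chi(s)=\frac{\bar rs}{\bar r+s}.
$$

Since $0<\chi'<1$ on $(0,\infty)$, we have $p_1-p_2>2>\pi/2$. Therefore

$$
P_S(\pi)-P_S(\pi/2)=\tfrac\pi2I+(p_1-p_2)\operatorname{diag}(1,-1)
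$$

is indefinite. By Theorem 5.3, no equilibrium exists for any $\gamma^2>r$. Yet each of the two periodic games has one for large $\gamma$. Moreover, $P_1$ can bound the cost from above by playing $u_{C1}=0$ and $u_{D1}=-x$ once $\gamma^2\ge\pi+3+r$.

For the same matrices, $\Gamma=\left[\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right]$ and $\beta=\sqrt3$. By Theorem 6.3, for each $\bar T$ and all small $r$, the game with $\Theta=[0,\bar T]$ has no equilibrium for any $\gamma^2\ge2r$.

**Example 7.2 (A nonlinear equilibrium).** Let $A_C=\operatorname{diag}(-1,-2)$, $Q_C=\operatorname{diag}(1,5)$, $Q_D=I$, and $\Theta=[0,\bar T]$. Then $\Gamma=\operatorname{diag}(-1,1)$, $\beta=-1/2$, and $X-Q_D=\operatorname{diag}(-1/2,1/4)$. For small $r$ and large $\gamma$, Theorem 6.3 gives a nonlinear equilibrium. By Corollary 6.2, no equilibrium remains when the interval is replaced by any sufficiently fine finite grid.

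**Example 7.3 (A linear equilibrium without monotonicity).** Let $A_C=\left[\begin{smallmatrix}-1&1\\-1&-1\end{smallmatrix}\right]$, $Q_C=2I$, $Q_D=\operatorname{diag}(1/4,1/2)$, $r=2/3$, $\gamma^2=2$, and $\Theta=[0,\pi]$. Then $\bar r=1$. The matrix $S=I$ satisfies (4.7), $\mathcal R(S)=0$, and $S-P_S(0)=\operatorname{diag}(1/4,0)$. The first component of $e^{A_Ch}y$ always has a zero in $[0,\pi]$. So item 3 of Proposition 6.1 holds and $\kappa^S$ is an equilibrium, although $P_S$ is not monotone.

## 8. Conclusion and Future Work

In this paper, we studied whether the monotonicity hypothesis of [1] matters for the existence of equilibria under Assumption 2.1. For finitely many inter-jump times and reachable dynamics, its counterpart (5.4) is necessary and sufficient, even among nonlinear feedback laws. For an interval, nonmonotone and nonlinear equilibria can exist, but under reachability they do not survive fine quantization of the timer.

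Several cases remain open. For an interval with $B_C=0$, Propositions 4.3 and 4.4 characterize existence through the Bellman function, but we have made this criterion explicit only for quadratic values and in the setting of Theorem 6.3 with $\beta\ne0$. We have not treated players with different actuators, singular $A_D$, actuated flows combined with underactuated jumps, or randomized strategies.

## Appendix

**Proof of Lemma 4.2.** The functions $\mathcal T^k0$ are nondecreasing in $k$, convex, and homogeneous of degree two. They lie below every Bellman function.

Suppose they are pointwise bounded. Their limit $W_\infty$ is finite and convex, so it is continuous and the convergence is locally uniform. By (4.3), the minimizers defining $\mathcal T_h\mathcal T^k0(y)$ satisfy $\varepsilon|a|^2\le W_\infty(y)$. Hence $\mathcal T_h\mathcal T^k0\uparrow\mathcal T_hW_\infty$. Exchanging the suprema over $h$ and $k$ shows that $W_\infty$ is a Bellman function.

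Let $W$ be any Bellman function, and fix $y_0$ and $\eta>0$. Recursively, choose $h_j\in\Theta$ with $W(y_j)\le\mathcal T_{h_j}W(y_j)+2^{-j-1}\eta$. Let $a_j$ be the minimizer in $\mathcal T_{h_j}W_\infty(y_j)$, and set $y_{j+1}=A_{h_j}y_j+B_Da_j$. Then $W_\infty(y_j)\ge\varepsilon|y_j|^2+W_\infty(y_{j+1})$, so $y_j\to0$. Also,

$$
(W-W_\infty)(y_j)\le(W-W_\infty)(y_{j+1})+2^{-j-1}\eta .
$$

Summing and using continuity at the origin gives $(W-W_\infty)(y_0)\le\eta$. Thus $W=W_\infty$. ∎

**Proof of Lemma 5.1.** For $\mathbf a=(a_0,\dots,a_{k-1})$, let $y_0=y$ and $y_{j+1}=A_{h_j}y_j+B_Da_j$. Define the quadratic form $C(y,\mathbf a):=\sum_{j<k}c_{h_j}(y_j,a_j)$. Then

$$
W_\omega(y)=\min_{\mathbf a}\{C(y,\mathbf a)+W(y_k)\},\qquad q_\omega(y)=\min_{\mathbf a}C(y,\mathbf a).
$$

The form $C(y,\mathbf a)-q_\omega(y)$ is nonnegative, hence jointly convex. So $W_\omega-q_\omega$ is a partial minimum of a convex function and is convex. This is the left inequality in (5.2).

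For the right inequality, we use a horizon estimate common in model predictive control [15]. By Assumption 2.2 and finiteness of $\Theta$, there is $K$ such that any state $z$ can be steered to the origin in $N$ steps, along any word, at cost at most $K|z|^2$. In particular, $q_\omega(z)\le K|z|^2$.

By (4.3), the optimal trajectory $z_0,z_1,\dots$ for $q_\omega(z)$ has an index $j\le k-N$ with

$$
|z_j|^2\le \frac{K|z|^2}{\varepsilon(k-N+1)}.
$$

Follow this trajectory to step $j$, steer to the origin, and stay there. The resulting input $\mathbf b$ has terminal state zero, and

$$
C(z,\mathbf b)\le q_\omega(z)+\eta_k|z|^2,\qquad\eta_k:=\frac{K^2}{\varepsilon(k-N+1)}.
$$

If $\mathbf a$ is optimal for $W_\omega(y)$, the inputs $\mathbf a\pm\mathbf b$ take $y\pm z$ to the same terminal state $y_k$. The parallelogram law for $C$ gives

$$
W_\omega(y+z)+W_\omega(y-z)\le2W_\omega(y)+2C(z,\mathbf b),
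$$

which is the right inequality in (5.2). ∎
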